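# How Many Dispatch Decisions Must Be Binding? A Sharp Commitment–Welfare Trade-off in Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the cheap-talk model of demand response of Munif et al., an aggregator posts a flat tariff but cannot promise any dispatch, so consumers' reports are coarse. We ask what is gained if $k$ of the $N$ dispatch decisions may be binding while the others remain discretionary. We consider quadratic payoffs and regular populations: independent valuations with Lipschitz densities bounded above and below, comparable satiation parameters, cost curvature of order $1/N$, and efficient loads bounded away from zero. For every $k$ between a constant and $N$, the least equilibrium loss of total welfare is of order $1/k$, regardless of the population size. The lower bound covers all flat tariffs and all communication protocols, including mediated ones. When $k\to\infty$ and $k/N\to0$, we determine the exact constant and attain it with fully revealing equilibria. The constant is set by the mean absolute strategic bias if the bound consumers may be selected using their reports, and by the root-mean-square bias if they are selected blindly. In the blind case, it is asymptotically optimal to take $k$ random reports at face value and to post the bias-minimizing tariff of Munif et al.

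## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $k$, $\mathcal H$ | Population size; commitment budget; set of bound consumers |
| $a,b,\alpha_n$ | Cost coefficients; satiation parameter |
| $\omega_n,\psi_n$ | Valuation; its density |
| $\xi_n,\Xi_n,f_n,\sigma_n^2$ | Centered type; its support, density, and variance |
| $p,p^*,t$ | Tariff; bias-minimizing tariff; normalized tariff offset |
| $\beta_n,\epsilon_n,\overline B_n$ | Strategic bias; its slope; its mean square |
| $\mathcal L$ | Expected total welfare loss relative to full communication (FC) |

## I. Introduction

An aggregator running a demand response (DR) program dispatches loads whose value is known only to their owners. With unrestricted payments, this information can be elicited at no welfare cost [2]. Residential billing, however, often consists of a single price per unit of energy. Munif et al. [1] model that situation as a cheap-talk game [3]. They show that reporting incentives decouple when the set of dispatched consumers is fixed, and they find one tariff $p^*$ that minimizes every consumer's mean-squared bias. Even at $p^*$, reports reveal only intervals of valuations.

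The numerical study in [1] contains a suggestive comparison. At $p^*$, an aggregator that takes every report at face value does better than one that interprets reports rationally. The former must bind itself on all $N$ decisions, and the latter binds itself on none. This raises three questions. How many decisions actually have to be binding? Which consumers should they concern? Can a better tariff or a more elaborate conversation replace them?

The closest earlier results concern a receiver who is constrained only part of the time. Kartik, Ottaviani, and Squintani [4] and Ottaviani and Squintani [5] show that a possibly credulous receiver can induce inflated but separating messages. Our first protocol uses their effect as a design instrument. Li and Weng [6] randomize authority within an organization, and Iakovlev [7] studies a principal whose announced rule binds with some probability. For a single sender, Goltsman et al. [8] bound the value of mediation by combining the sender's envelope condition with the receiver's optimality condition, and Alonso and Rantakari [9] treat state-dependent bias. Our converse starts from the same two conditions. To our knowledge, none of these works determines the value of a given number of binding decisions among many coupled senders.

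The coupling is the main obstacle. A binding decision for one consumer moves the dispatch of every other consumer, and a mediator can correlate these movements. The consumer-by-consumer reduction of [1] is then unavailable. Our contributions are as follows.

1) *Full Revelation by Spot Trust.* Taking a random subset of reports at face value supports a fully revealing equilibrium with a closed-form loss, provided the dispatch stays nonnegative. For uniform priors and small individual biases, two such reports already beat every partition equilibrium at $p^*$.

2) *A Converse for All Protocols.* In regular populations, every equilibrium with at most $k$ binding decisions loses at least a constant times $1/(1+k)$. In particular, no flat tariff, conversation, or mediator makes the loss vanish without commitment.

3) *The Exact Trade-off.* In regular populations with $1\ll k\ll N$, we find the optimal loss up to a factor $1+o(1)$, for both blind and report-dependent selection. Under blind selection, the tariff must be $p^*+o(1/N)$. This gives a welfare foundation, for skewed as well as symmetric priors, to the criterion adopted in [1].

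Section II presents the model, Section III analyzes spot trust, and Section IV gives the converse. Section V derives the trade-off, Section VI illustrates it, and Section VII concludes.

**Notation.** Vectors are bold, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The positive constants $c,C$ depend only on the number $K$ in Definition 1 and may change between occurrences.

## II. Strategic Communication Model with Limited Commitment

### A. System Model

We use the payoffs of [1]. The valuations $\omega_n$ are independent and have densities $\psi_n$ on compact intervals. For a dispatch $\boldsymbol x\ge0$ with total load $X=\sum_nx_n$, Consumer $n$ and the Aggregator receive

$$
u_{\mathrm S,n}=(\omega_n-p)x_n-\tfrac{\alpha_n}{2}x_n^2,\qquad
u_{\mathrm R}=\sum_n\left(\omega_nx_n-\tfrac{\alpha_n}{2}x_n^2\right)-aX^2-bX,
$$

where $a,\alpha_n>0$. Define

$$
G=1+2a\sum_j\frac1{\alpha_j},\quad \chi=\frac{2a}{G},\quad \epsilon_n=\frac{\chi}{\alpha_n},\quad \gamma_n=1-\epsilon_n,\quad
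p^*=\frac{b+2a\sum_j\mathbb E[\omega_j]/\alpha_j}{G}.
$$

Here $\gamma_n$ and $p^*$ agree with [1], and $\sum_n\epsilon_n=1-1/G$.

Let $\xi_n=(\omega_n-\mathbb E\omega_n)/\alpha_n$, $\bar x_n=(\mathbb E\omega_n-p^*)/\alpha_n$, and $t=(p-p^*)/\chi$. The unconstrained dispatch rule of [1] is

$$
x_n^\circ(\boldsymbol v)=\bar x_n+v_n-\epsilon_n\sum_jv_j,
\qquad\text{and it satisfies}\qquad
\frac{\partial u_{\mathrm R}}{\partial x_n}\bigl(\boldsymbol\omega,\boldsymbol x^\circ(\boldsymbol v)\bigr)=\alpha_n(\xi_n-v_n).
\tag{1}
$$

We assume full participation: $\boldsymbol x^{\mathrm{FC}}=\boldsymbol x^\circ(\boldsymbol\xi)$ is positive at every type profile.

Consumer $n$ minimizes the expected squared distance between $x_n$ and its preferred load $x_n^{\mathrm S}=\bar x_n+\xi_n-\epsilon_nt$. Its strategic bias and mean-squared bias are

$$
\beta_n(p)=x_n^{\mathrm S}-\mathbb E[x_n^{\mathrm{FC}}\mid\xi_n]=\epsilon_n(\xi_n-t),\qquad
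\overline B_n(p)=\epsilon_n^2(\sigma_n^2+t^2).
$$

Let $\boldsymbol d=\boldsymbol x-\boldsymbol x^{\mathrm{FC}}$ and $\boldsymbol Q=\operatorname{diag}(\boldsymbol\alpha)+2a\boldsymbol 1\boldsymbol 1^\top$. Since $u_{\mathrm R}$ is quadratic, the expected welfare loss is

$$
\mathcal L=\tfrac12\mathbb E[\boldsymbol d^\top\boldsymbol Q\boldsymbol d].
\tag{2}
$$

If $\boldsymbol x=\boldsymbol x^\circ(\boldsymbol\xi+\boldsymbol g)$ for a random vector $\boldsymbol g$, then (1) gives $(\boldsymbol Q\boldsymbol d)_n=\alpha_ng_n$, and

$$
\mathcal L=\tfrac12\mathbb E\Bigl[\sum_n\alpha_ng_n^2-\chi\Bigl(\sum_ng_n\Bigr)^2\Bigr].
\tag{3}
$$

### B. Modeling Assumptions and Scope

Sections IV and V compare populations of different sizes under the following condition.

**Definition 1 (Regular Population).** Fix $K\ge1$. A population is *regular* if, for every $n$:

(i) $\alpha_n$ and $aN$ lie in $[1/K,K]$;

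(ii) on its support, $\psi_n$ is $K$-Lipschitz and takes values in $[1/K,K]$;

(iii) $x_n^{\mathrm{FC}}\ge1/K$ at every type profile.

The scaling of $a$ makes marginal cost depend on load per consumer. Condition (iii) is full participation with a margin. The priors may differ across consumers and need not be symmetric or log-concave.

In a regular population, $G$, $\gamma_n$, $N\chi$, $N\epsilon_n$, $\sigma_n$, and the eigenvalues of $\boldsymbol Q$ all lie in $[c,C]$. Moreover, $[-c,c]\subset\Xi_n\subset[-C,C]$, and on $\Xi_n$ we have $c\le f_n\le C$ and $|f_n'|\le C$.

### C. Game Timeline and Equilibrium Concept

**Definition 2 (Protocol with Budget $k$).** For an integer $0\le k\le N$, play proceeds as follows.

1. *Design:* The Aggregator announces a flat tariff $p$, a communication procedure, and a binding rule.
2. *Communication:* Consumers learn their own types, and costless messages are exchanged. Several rounds, randomization, and a mediator are allowed.
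3. *Binding dispatch:* The rule selects a set $\mathcal H$ with $|\mathcal H|\le k$ and nonnegative loads $(x_n)_{n\in\mathcal H}$, as a possibly random function of the messages.
4. *Free dispatch:* The Aggregator observes $\mathcal H$ and these loads. It then chooses the other loads to maximize expected welfare given its information.

The protocol is *blind* if $\mathcal H$ is drawn independently of the types and messages.

The game of [1] is a protocol with budget zero. Let $\mathcal L^*(k)$ be the infimum of $\mathcal L$ over all perfect Bayesian equilibria (PBE) of all protocols with budget $k$. Let $\mathcal L^*_{\mathrm{bl}}(k)$ be the same infimum over blind protocols. Both include the choice of tariff.

Our converse uses only two consequences of equilibrium.

- **(IC)** No type $\xi$ of Consumer $n$ strictly prefers the law of $x_n$ given $\xi_n=\xi'$ to its law given $\xi_n=\xi$.
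- **(SR)** On the event $\{n\notin\mathcal H,\ x_n>0\}$, we have $\mathbb E[\partial u_{\mathrm R}/\partial x_n\mid\boldsymbol x,\mathcal H]=0$.

Condition (IC) holds because types are independent and one type can copy another's strategy. Condition (SR) is the Aggregator's first-order condition, conditioned on variables that it knows.

## III. Full Revelation by Spot Trust

We first give a one-round protocol. Post $p^*$, and let $\mathcal H$ be any blindly drawn set with $\pi_n=\mathbb P(n\in\mathcal H)>0$. The draw is disclosed only after the reports are received. Let $\lambda_n$ be the positive root of

$$
\pi_n\lambda_n(\gamma_n\lambda_n+2\gamma_n-1)=\epsilon_n.
\tag{4}
$$

Consumer $n$ sends $m_n\in\mathbb M_n=(1+\lambda_n)\Xi_n$. Reports from $\mathcal H$ are taken at face value and the others are deflated:

$$
v_j=m_j\quad(j\in\mathcal H),\qquad v_j=\frac{m_j}{1+\lambda_j}\quad(j\notin\mathcal H).
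$$

The binding rule gives each $n\in\mathcal H$ the load $x_n^\circ(\boldsymbol v)$. We call this protocol *spot trust*.

**Theorem 1 (Spot-Trust Equilibrium).** *Suppose $\boldsymbol x^\circ\ge0$ on $\prod_n\mathbb M_n$. Then the reports $m_n=(1+\lambda_n)\xi_n$ and the dispatch $\boldsymbol x^\circ(\boldsymbol v)$ form a fully revealing PBE. Moreover, $\lambda_n\le\epsilon_n/(\gamma_n\pi_n)$, and*

$$
\mathcal L=\frac12\sum_n\alpha_n\gamma_n\pi_n\lambda_n^2\sigma_n^2\le\sum_n\frac{\alpha_n\overline B_n(p^*)}{2\gamma_n\pi_n}.
\tag{5}
$$

*Proof:* See Appendix A.

As in [4], exaggeration is restrained by the chance that it will be acted upon. In a regular population each bias is of order $1/N$. A selection probability of $k/N$ therefore holds inflation to order $1/k$.

Any probabilities $\pi_n\le1$ with $\sum_n\pi_n\le k$ can be realized within budget $k$ by systematic sampling [10]. Lay half-open intervals of lengths $\pi_n$ end to end, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1]$.

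For uniform priors, we can compare directly with cheap talk. Alonso, Dessein, and Matouschek [11] consider a centered uniform state $\xi$, a receiver who wants action $\xi$, and a sender who wants $(1+b_0)\xi$ with $b_0>0$. The infimum of the residual variance over their partition equilibria is $b_0\operatorname{Var}(\xi)/(3+4b_0)$. Put $b_0=\epsilon_n/\gamma_n$ and use (3). The infimal loss over the partition equilibria of [1] at $p^*$ is then

$$
\mathcal L^{\mathrm{CT}}=\frac12\sum_n\alpha_n\gamma_n\sigma_n^2\,\frac{\epsilon_n}{3+\epsilon_n}.
\tag{6}
$$

**Corollary 1 (Two Binding Decisions).** *Suppose the priors are uniform, $\epsilon_n\le1/15$ for all $n$, and $\boldsymbol x^\circ\ge0$ on $\prod_n\frac32\Xi_n$. Then spot trust with budget $2$ achieves $\mathcal L<\mathcal L^{\mathrm{CT}}$.*

*Proof:* Take $\pi_n=2\epsilon_n$, so that $\sum_n\pi_n<2$. Equation (4) becomes $\gamma_n\lambda_n^2+(1-2\epsilon_n)\lambda_n=1/2$. At $\lambda=(6+2\epsilon_n)^{-1/2}$, the left side is decreasing in $\epsilon_n$ and exceeds $0.502$ when $\epsilon_n=1/15$. Hence $\lambda_n<(6+2\epsilon_n)^{-1/2}<1/2$. Theorem 1 applies, and $\pi_n\lambda_n^2<\epsilon_n/(3+\epsilon_n)$. ∎

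## IV. Welfare Limits of Arbitrary Protocols

We now bound what any protocol can achieve. The following inequality tests the consumers' biases against arbitrary functions of their types. Inside expectations, $\varphi_n$ stands for $\varphi_n(\xi_n)$.

**Lemma 1 (Bias–Commitment Inequality).** *Consider a regular population. Let each $\varphi_n:\mathbb R\to\mathbb R$ be bounded by $M$, $M$-Lipschitz, and compactly supported in the interior of $\Xi_n$. Put $\widehat\varphi_n=\varphi_n-\epsilon_n\sum_j\mathbb E\varphi_j$. Every equilibrium with budget $k$ and finite loss satisfies*

$$
\begin{aligned}
\chi\sum_n\gamma_n\mathbb E[(\xi_n-t)\varphi_n]\le{}&
\Bigl(2\mathcal L\,\bigl(1+\tfrac{Ck}N\bigr)\,\mathbb E\sum_{n\in\mathcal H}\alpha_n\widehat\varphi_n^{\,2}\Bigr)^{1/2}\\
&+CM\Bigl[\Bigl(1+\frac{|t|}{\sqrt N}\Bigr)\sqrt{\mathcal L}+\mathcal L\Bigr].
\end{aligned}
\tag{7}
$$

*Proof sketch:* By (IC), the average departure of each load from its efficient value must approximately match that consumer's bias. By (SR), the free decisions contribute only to the remainder in (7). The leading term must come from the at most $k$ binding decisions. See Appendix B.

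Two aggregate measures of bias govern the answer:

$$
\Gamma_1=\min_p\sum_n\sqrt{\alpha_n}\,\mathbb E|\beta_n(p)|,\qquad
\Gamma_2=\min_p\sum_n\sqrt{\alpha_n\overline B_n(p)}=\sum_n\sqrt{\alpha_n}\,\epsilon_n\sigma_n.
\tag{8}
$$

Let $t^\circ$ be an offset attaining the first minimum. Regularity gives $|t^\circ|\le C$ and $c\le\Gamma_1\le\Gamma_2\le C$.

**Theorem 2 (Converse).** *Consider regular populations.*

*(i) Every equilibrium of every protocol with budget $k$ satisfies, with $T=1+|t|$,*

$$
\mathcal L\ge c\min\Bigl\{N,\frac{T^2}{T+k}\Bigr\}\ge\frac{c}{1+k}.
$$

*(ii) Along any sequence of equilibria with $k\to\infty$, $k/N\to0$, and bounded $t$, we have $\mathcal L\ge(1-o(1))\,\Gamma_1^2/(2k)$. If the protocols are blind, then*

$$
\mathcal L\ge\frac{1-o(1)}{2k}\Bigl(\sum_n\sqrt{\alpha_n}\,\epsilon_n\sqrt{\sigma_n^2+G^2t^2}\Bigr)^2.
\tag{9}
$$

*Proof:* See Appendix C.

**Remark 1 (No Commitment).** For regular populations with uniform priors, (6) is bounded independently of $N$. Part (i) with $k=0$ therefore shows that the fine partition equilibria of [1] at $p^*$ are within a constant factor of the best mediated protocol at the best flat tariff.

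## V. The Commitment–Welfare Trade-off

### A. Selecting Consumers from Their Reports

Blind selection spends part of the budget on types whose bias is nearly zero. A better rule selects a consumer with probability roughly proportional to its reported absolute bias. It then shifts that consumer's load by a fixed amount in the preferred direction. The cap $|\mathcal H|\le k$ couples the consumers' incentives, so an exact equilibrium requires a fixed-point argument.

**Proposition 1 (Targeted Commitment).** *Along any sequence of regular populations with $k\to\infty$ and $k/N\to0$, there are eventually one-round protocols with budget $k$ in which truthful reporting is part of a PBE and $\mathcal L\le(1+o(1))\,\Gamma_1^2/(2k)$.*

*Proof:* See Appendix D.

### B. Optimal Loss and Optimal Tariff

We can now state the main result.

**Theorem 3 (Value of $k$ Binding Decisions).** *Consider regular populations.*

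*(i) There is $k_0$, depending only on $K$, such that for $k_0\le k\le N$,*

$$
\frac ck\le\mathcal L^*(k)\le\mathcal L^*_{\mathrm{bl}}(k)\le\frac Ck.
$$

*(ii) If $k\to\infty$ and $k/N\to0$, then*

$$
\mathcal L^*(k)=(1+o(1))\frac{\Gamma_1^2}{2k},\qquad
\mathcal L^*_{\mathrm{bl}}(k)=(1+o(1))\frac{\Gamma_2^2}{2k}.
\tag{10}
$$

*Both asymptotic values are attained by fully revealing equilibria of one-round protocols. The second is attained by spot trust.*

*Proof:* For (i), the lower bound is Theorem 2(i). For the upper bound, use spot trust with $\pi_n=k/N$. Then $\lambda_n\le C/k$, so inflating the reports changes each $x_n^\circ$ by at most $C/k$. By Definition 1(iii), Theorem 1 applies once $k\ge k_0$, and (5) gives $\mathcal L\le C/k$.

For the lower bounds in (ii), it suffices to consider sequences with $k\mathcal L$ bounded. Theorem 2(i) then forces $t$ to be bounded, and Theorem 2(ii) applies.

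The first upper bound is Proposition 1. For the second, use spot trust with

$$
\pi_n=k\sqrt{\alpha_n}\,\epsilon_n\sigma_n/\Gamma_2,
$$

the analogue of Neyman's allocation in sampling [12]. These probabilities sum to $k$ and lie in $[ck/N,Ck/N]$. Hence they are eventually at most one, and $\lambda_n\le C/k$ as before. By (5), $\mathcal L\le\Gamma_2^2/(2k\min_n\gamma_n)$, and $\min_n\gamma_n\to1$. ∎

In particular, the best total loss tends to zero if and only if $k\to\infty$. The fraction $k/N$ of binding decisions can be arbitrarily small.

**Corollary 2 (Optimality of the Bias-Minimizing Tariff).** *In the setting of Theorem 3(ii), any sequence of blind protocols and equilibria attaining the second value in (10) has $p=p^*+o(1/N)$.*

*Proof:* As above, $t$ is bounded. By (9), $2k\mathcal L/\Gamma_2^2\ge(1-o(1))(1+ct^2)$, so $t\to0$. Finally, $p-p^*=\chi t$ and $\chi\le C/N$. ∎

**Remark 2 (Equilibrium Selection).** The lower bounds hold for all equilibria. The upper bounds concern the equilibria constructed here, which we do not claim to be unique.

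## VI. Performance Analysis

We evaluate the closed forms for identical consumers with uniform priors and $\pi_n=k/N$, assuming the nonnegativity condition of Theorem 1. Let $N\to\infty$ with $k$ and $\rho=1-1/G$ fixed. Equations (4)–(6) give

$$
\lambda(1+\lambda)=\frac\rho k,\qquad \frac{\mathcal L}{\mathcal L^{\mathrm{CT}}}\to\frac{3\lambda}{1+\lambda}.
$$

Table I uses $\rho=0.38$, the value implied by the default cost and satiation parameters of [1].

**Table I. Spot trust in the large-population limit**

| Binding decisions $k$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Report inflation $\lambda$ | 29.4% | 16.3% | 7.1% | 3.7% | 0.38% |
| Loss relative to $\mathcal L^{\mathrm{CT}}$ | 68.1% | 42.1% | 19.9% | 10.6% | 1.13% |

Ten binding decisions remove almost nine tenths of the cheap-talk loss. For uniform priors, $\Gamma_1^2/\Gamma_2^2=3/4$. Thus, when $1\ll k\ll N$, targeting removes a further quarter of the remaining loss, and no protocol asymptotically removes more.

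## VII. Conclusion

In regular quadratic DR populations with a flat tariff, the value of commitment depends on the number of binding decisions. Beyond a constant threshold, $k$ of them give a best total loss of order $1/k$, and neither longer conversations nor mediation improve this order. For $1\ll k\ll N$, the optimal constants are explicit functions of the strategic biases, and one round of reports attains them. We have not determined the exact constants when $k$ is fixed or proportional to $N$. Varying participation and correlated valuations also lie outside our analysis.

## Appendix A: Proof of Theorem 1

The left side of (4) is a convex quadratic in $\lambda_n$ that vanishes at zero, so there is exactly one positive root. At $\epsilon_n/\gamma_n$ this quadratic equals $\pi_n\epsilon_n\le\epsilon_n$. Hence $\lambda_n\ge\epsilon_n/\gamma_n$, which gives $\gamma_n\lambda_n+2\gamma_n-1\ge\gamma_n$. Substituting into (4) yields $\lambda_n\le\epsilon_n/(\gamma_n\pi_n)$. This bound does not use the nonnegativity hypothesis.

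*1) Aggregator:* Every message is sent by exactly one type, so the Aggregator infers $\xi_j=m_j/(1+\lambda_j)$. By (1), the derivative of welfare in every free coordinate vanishes at $\boldsymbol x^\circ(\boldsymbol v)$. This dispatch is feasible because $\Xi_j\subset\mathbb M_j$. By concavity, it is the optimal completion of the binding loads.

*2) Consumers:* Suppose Consumer $n$ sends $(1+\lambda_n)r$ with $r\in\Xi_n$. Then

$$
x_n-x_n^{\mathrm S}=\gamma_nv_n-\xi_n-\epsilon_n\sum_{j\ne n}v_j.
$$

Conditional on $\mathcal H$ and $\xi_n$, the last sum has mean zero and a law that does not depend on $r$. Up to a constant, the consumer therefore minimizes

$$
(1-\pi_n)(\gamma_nr-\xi_n)^2+\pi_n\bigl(\gamma_n(1+\lambda_n)r-\xi_n\bigr)^2.
$$

The unique minimizer is

$$
r=\frac{1+\pi_n\lambda_n}{\gamma_n(1+2\pi_n\lambda_n+\pi_n\lambda_n^2)}\,\xi_n=\xi_n,
$$

where the last equality is (4).

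*3) Welfare:* Apply (3) with $g_n=\lambda_n\xi_n\mathbf 1_{\{n\in\mathcal H\}}$. Conditional on $\mathcal H$, these variables are independent and centered. Thus $\mathcal L=\frac12\sum_n(\alpha_n-\chi)\mathbb Eg_n^2$. Since $\alpha_n-\chi=\alpha_n\gamma_n$, this gives (5). ∎

## Appendix B: Proof of Lemma 1

Put $S=\sum_n\xi_n$, $D=\sum_nd_n$, and $\boldsymbol h=\boldsymbol Q\boldsymbol d$. By (2) and regularity,

$$
\sum_n\mathbb E[d_n^2+h_n^2]\le C\mathcal L,\qquad a\,\mathbb ED^2\le\mathcal L.
\tag{11}
$$

*1) Consumers' incentives:* Let $e_n=x_n-x_n^{\mathrm S}=d_n-\epsilon_n(S-t)$. By (IC), the function

$$
U_n(\xi)=\mathbb E[2x_n^{\mathrm S}x_n-x_n^2\mid\xi_n=\xi]
$$

is a maximum of affine functions of $\xi$, one for each type that could be imitated. It is therefore convex and locally Lipschitz in the interior of $\Xi_n$, with $U_n'(\xi)=2\mathbb E[x_n\mid\xi_n=\xi]$ almost everywhere. Consequently, $\ell_n(\xi)=\mathbb E[e_n^2\mid\xi_n=\xi]=(x_n^{\mathrm S})^2-U_n(\xi)$ satisfies

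$$
\ell_n'(\xi)=-2\mathbb E[e_n\mid\xi_n=\xi].
$$

Let $\widetilde\varphi_n=(\varphi_nf_n)'/f_n$, so that $|\widetilde\varphi_n|\le CM$. Integration by parts gives

$$
2\mathbb E[\varphi_ne_n]=\mathbb E[\widetilde\varphi_ne_n^2].
\tag{12}
$$

It also gives $\mathbb E\widetilde\varphi_n=0$ and $\mathbb E[(\xi_n-t)^2\widetilde\varphi_n]=-2\mathbb E[(\xi_n-t)\varphi_n]$. Since $S-\xi_n$ is centered and independent of $\xi_n$, expanding (12) yields

$$
\epsilon_n\gamma_n\mathbb E[(\xi_n-t)\varphi_n]
=\mathbb E[\varphi_nd_n]+\epsilon_n\mathbb E[(S-t)\widetilde\varphi_nd_n]-\tfrac12\mathbb E[\widetilde\varphi_nd_n^2].
$$

Multiply by $\alpha_n$ and sum over $n$. The left side becomes that of (7). By (11), the last terms contribute at most $CM\mathcal L$. The middle terms contribute at most

$$
\chi\,\|S-t\|_2\,\Bigl\|\sum_n\widetilde\varphi_nd_n\Bigr\|_2
\le\frac CN(\sqrt N+|t|)\,M\sqrt{N\mathcal L}.
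$$

Both fit in the remainder of (7). It remains to bound $\sum_n\alpha_n\mathbb E[\varphi_nd_n]$.

*2) Coupling through the total load:* We have $h_n=\alpha_nd_n+2aD$ and $\sum_n\epsilon_nh_n=2aD$. Therefore

$$
\sum_n\alpha_n\varphi_nd_n=\sum_n\widehat\varphi_nh_n-2aD\sum_n(\varphi_n-\mathbb E\varphi_n).
$$

The types are independent, so the last sum has $L^2$ norm at most $M\sqrt N$. By (11), the last term has expectation at most $2M\sqrt{aN\mathcal L}\le CM\sqrt{\mathcal L}$ in absolute value.

We split $\sum_n\widehat\varphi_nh_n$ into free and binding decisions. Note that $\widehat\varphi_n$ is $M$-Lipschitz on $\mathbb R$ and bounded by $2M$.

*3) Free decisions:* We have

$$
h_n=-\partial u_{\mathrm R}/\partial x_n=\alpha_nx_n+2aX+b-\omega_n.
$$

Hence $\xi_n+h_n/\alpha_n$ is a function of $\boldsymbol x$ alone. For the event $E_n=\{n\notin\mathcal H,\ x_n>0\}$, condition (SR) gives

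$$
\mathbb E\bigl[\widehat\varphi_n(\xi_n+h_n/\alpha_n)\,h_n\mathbf 1_{E_n}\bigr]=0.
$$

The Lipschitz bound then gives $|\mathbb E[\widehat\varphi_n(\xi_n)h_n\mathbf 1_{E_n}]|\le M\,\mathbb E[h_n^2]/\alpha_n$.

If instead $x_n=0$, Definition 1(iii) gives $|d_n|\ge1/K$, so $|\widehat\varphi_nh_n|\le2MK|d_nh_n|$. By (11), all free decisions together contribute at most $CM\mathcal L$.

*4) Binding decisions:* Let $z_n=\widehat\varphi_n\mathbf 1_{\{n\in\mathcal H\}}$. Two applications of the Cauchy–Schwarz inequality give

$$
\mathbb E[\boldsymbol z^\top\boldsymbol Q\boldsymbol d]\le\sqrt{2\mathcal L\,\mathbb E[\boldsymbol z^\top\boldsymbol Q\boldsymbol z]},\qquad
\boldsymbol z^\top\boldsymbol Q\boldsymbol z\le\Bigl(1+2a\sum_{n\in\mathcal H}\frac1{\alpha_n}\Bigr)\sum_{n\in\mathcal H}\alpha_n\widehat\varphi_n^{\,2}.
$$

The factor in parentheses is at most $1+Ck/N$. This proves (7). ∎

## Appendix C: Proof of Theorem 2

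We may assume $\mathcal L<\infty$.

*Part (i):* Choose $c_0>0$, depending only on $K$, with $[-c_0,c_0]\subset\Xi_n$ for every $n$. Let $\varphi$ be the tent function of height one supported on $[c_0/3,2c_0/3]$. Take $\varphi_n(\xi)=\varphi(\xi)$ if $t\le0$, and $\varphi_n(\xi)=-\varphi(-\xi)$ if $t>0$. Then $M\le C$ and $\mathbb E[(\xi_n-t)\varphi_n]\ge cT$. Lemma 1 gives

$$
cT\le\sqrt{(1+k)\mathcal L}+T\sqrt{\mathcal L/N}+\mathcal L.
$$

One of the three terms is at least $cT/3$. Hence $\mathcal L\ge c\min\{T^2/(1+k),\,N,\,T\}$, which implies (i).

*Part (ii):* By passing to subsequences, we may assume that $k\mathcal L$ is bounded. In particular, $\mathcal L\to0$.

For bounded functions $\vartheta_n$ on $\Xi_n$, put $\varphi_n^0=\vartheta_n+G\epsilon_n\sum_j\mathbb E\vartheta_j$. Since $\sum_n\epsilon_n=1-1/G$, we have $\sum_n\mathbb E\varphi_n^0=G\sum_n\mathbb E\vartheta_n$. It follows that

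$$
\widehat{\varphi_n^0}=\vartheta_n,\qquad
\Gamma:=\chi\sum_n\mathbb E[(\xi_n-t)\varphi_n^0]=\chi\sum_n\mathbb E[(\xi_n-Gt)\vartheta_n].
$$

We use two choices.

- *General protocols.* Take $\vartheta_n=\alpha_n^{-1/2}\operatorname{sgn}(\xi_n-t^\circ)$. The first-order condition for $t^\circ$ in (8) is $\sum_n\mathbb E\vartheta_n=0$. Thus $\varphi_n^0=\vartheta_n$ and $\Gamma=\Gamma_1$.
- *Blind protocols.* Take $\vartheta_n=\alpha_n^{-1/2}(\xi_n-Gt)/\sqrt{\sigma_n^2+G^2t^2}$. Then $\alpha_n\mathbb E\vartheta_n^2=1$, and $\Gamma$ is the sum in (9).

Fix a small $\delta>0$. Obtain $\varphi_n$ by multiplying $\varphi_n^0$ by a piecewise linear cutoff with values in $[0,1]$. The cutoff vanishes outside $\Xi_n$ and within distance $\delta$ of $t^\circ$ or an endpoint of $\Xi_n$. It equals one at points of $\Xi_n$ at distance at least $2\delta$ from these three points. Lemma 1 then applies with $M=C/\delta$.

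The functions $\varphi_n$ and $\varphi_n^0$ are bounded by $C$ and differ with probability at most $C\delta$. In the first case, this gives $\alpha_n\widehat\varphi_n^{\,2}\le1+C\delta$ pointwise. In the second case, it gives $\alpha_n\mathbb E\widehat\varphi_n^{\,2}\le1+C\delta$, and $\mathcal H$ is independent of the types. In both cases,

$$
\mathbb E\sum_{n\in\mathcal H}\alpha_n\widehat\varphi_n^{\,2}\le(1+C\delta)k.
$$

The left side of (7) is at least $\Gamma-CT(\delta+1/N)$. Since $T$ is bounded, $\mathcal L\to0$, and $k/N\to0$, we obtain

$$
\Gamma-CT\delta\le\sqrt{2k\mathcal L(1+C\delta)}+o(1).
$$

Because $\Gamma\ge c$, letting $\delta\downarrow0$ proves both claims. ∎

## Appendix D: Proof of Proposition 1

Fix $\delta\in(0,1/2)$. All statements below hold when $k$ and $N/k$ are large enough in terms of $K$ and $\delta$. Put

$$
\Gamma_{1,\delta}=\sum_n\sqrt{\alpha_n}\,\epsilon_n\bigl(\mathbb E|\xi_n-t^\circ|+\delta\bigr)\le\Gamma_1+C\delta,\qquad
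\eta_n=\frac{\Gamma_{1,\delta}}{(1-\delta)^2k\sqrt{\alpha_n}}.
$$

Thus $c/k\le\eta_n\le C/k$.

*1) A family of protocols:* Let $\mathcal P$ be the compact box of parameters $(t_n,A_n^s,V_n^s)$, indexed by $n$ and $s=\pm1$, that satisfy

$$
|t_n-t^\circ|\le\delta,\qquad |A_n^s/\eta_n-1|\le\delta,\qquad |V_n^s/\eta_n^2-1|\le\delta.
$$

Choose $\bar y\le C$ that bounds $|r-t_n|$ for all $r\in\Xi_n$ and all such $t_n$. Define $\pi=\pi_n^s$ on $[0,\bar y]$ by the linear differential equation

$$
(V_n^s-2\epsilon_nA_n^sy)\,\pi'(y)=2\gamma_n\bigl(\epsilon_ny-A_n^s\pi(y)\bigr),\qquad\pi(0)=0.
\tag{13}
$$

The coefficient of $\pi'$ is at least $c/k^2-C/(kN)>0$. The function $q(y)=\epsilon_ny-A_n^s\pi(y)$ satisfies

$$
q(0)=0,\qquad q'=\epsilon_n-\frac{2\gamma_nA_n^s}{V_n^s-2\epsilon_nA_n^sy}\,q,
$$

so $q\ge0$ by variation of constants. Hence

$$
\pi'\ge0,\qquad 0\le\pi(y)\le\epsilon_ny/A_n^s\le Ck/N\le1.
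\tag{14}
$$

Consumer $n$ reports $r_n\in\Xi_n$. Let $s=\operatorname{sgn}(r_n-t_n)$. The consumer receives the flag $F_n=s$ with probability $\pi_n^s(|r_n-t_n|)$, and $F_n=0$ otherwise; the report $r_n=t_n$ always gives $F_n=0$. These draws are independent across consumers. Call $n$ *flagged* if $F_n\ne0$.

The set $\mathcal H$ consists of the first $k$ flagged consumers in index order, or all of them if there are fewer. Put $g_n=F_n\eta_n\mathbf 1_{\{n\in\mathcal H\}}$. The binding rule gives each $n\in\mathcal H$ the load $x_n^\circ(\boldsymbol r+\boldsymbol g)$.

Every coordinate of $\boldsymbol x^\circ(\boldsymbol r+\boldsymbol g)$ is within $C/k$ of the corresponding coordinate of $\boldsymbol x^\circ(\boldsymbol r)$, and is therefore positive. By (1), an Aggregator that believes the reports optimally completes the dispatch to $\boldsymbol x^\circ(\boldsymbol r+\boldsymbol g)$.

Under truthful reporting the flags are independent. By (14), the expected number of flagged consumers is at most

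$$
\sum_n\frac{\epsilon_n(\mathbb E|\xi_n-t^\circ|+\delta)}{(1-\delta)\eta_n}=(1-\delta)k.
$$

Chebyshev's inequality gives

$$
\mathbb P(\text{at least }k\text{ consumers are flagged})\le\frac1{\delta^2k}.
\tag{15}
$$

*2) Choice of parameters:* Suppose the consumers other than $n$ are truthful. For $s\in\{-1,0,1\}$, let

$$
Y_n^s=\gamma_ng_n-\epsilon_n\sum_{j\ne n}(\xi_j+g_j),\qquad\text{computed with }F_n=s.
$$

These variables depend only on the other consumers' types and flags. A report $r$ with flag $s$ gives Consumer $n$ the load $\bar x_n+\gamma_nr+Y_n^s$.

For $s=\pm1$, set $\Delta_n^s=s(Y_n^s-Y_n^0)$. Let $w=\mathbb E\sum_jg_j$ under truthful reporting, and let $w_n$ be the same expectation with $F_n$ forced to zero. Then $\mathbb EY_n^0=-\epsilon_nw_n$. Consider the map that sends a point of $\mathcal P$ to

$$
t_n'=t^\circ+w-w_n,\qquad (A_n^s)'=\mathbb E\Delta_n^s,\qquad
(V_n^s)'=\mathbb E[(\Delta_n^s)^2]+2s\operatorname{Cov}(\Delta_n^s,Y_n^0).
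\tag{16}
$$

The flag probabilities depend continuously on the parameters, including at $r_n=t_n$ because $\pi(0)=0$. By bounded convergence, the map is continuous.

We check that it preserves $\mathcal P$. Flagging one consumer displaces at most one other, so $|w-w_n|\le C/k$ and $|\Delta_n^s|\le C/k$. When fewer than $k$ other consumers are flagged, $\Delta_n^s=\gamma_n\eta_n$. By (15),

$$
\|\Delta_n^s-\gamma_n\eta_n\|_2\le\frac{C}{\delta k^{3/2}}.
$$

Independence of the types and the bound $\sum_j|g_j|\le C$ give $\|Y_n^0\|_2\le C/\sqrt N$. Therefore

$$
|\operatorname{Cov}(\Delta_n^s,Y_n^0)|\le\frac{C}{\delta k^2}\sqrt{\frac kN}.
$$

Uniformly in $n$ and over $\mathcal P$, we obtain $t_n'-t^\circ\to0$, $(A_n^s)'/\eta_n\to1$, and $(V_n^s)'/\eta_n^2\to1$. The map thus sends $\mathcal P$ into itself, and Brouwer's theorem gives a fixed point.

Use the parameters at this fixed point, and post the flat tariff with offset $t=t^\circ+w$. Then $t_n=t-w_n$ for every $n$.

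*3) Exact truthfulness:* Fix $n$ and write $z=r-t_n$ and $\zeta=\xi_n-t_n$. Then

$$
x_n-x_n^{\mathrm S}=\gamma_nz-\zeta+Y_n^{F_n}-\mathbb EY_n^0.
$$

For $z\ne0$, let $s=\operatorname{sgn}z$. By the fixed-point equations (16), the expected square of this difference is

$$
J(z,\zeta)=(\gamma_nz-\zeta)^2+\operatorname{Var}(Y_n^0)+\pi_n^s(|z|)\bigl[2sA_n^s(\gamma_nz-\zeta)+V_n^s\bigr].
$$

Equation (13) states exactly that $\partial_zJ(z,\zeta)=0$ when $\zeta=z$. Since $\partial_zJ$ is affine in $\zeta$,

$$
\partial_zJ(z,\zeta)=2(z-\zeta)\bigl[\gamma_n+A_n^s(\pi_n^s)'(|z|)\bigr].
$$

The bracket is positive by (14), and $J$ is continuous at $z=0$. Hence $z=\zeta$ is the unique global minimizer. Truthful reports, beliefs concentrated on those reports, and the dispatch of step 1 form a PBE.

*4) Welfare:* At most $k$ of the $g_n$ are nonzero, so (3) gives

$$
\mathcal L\le\frac k2\max_n\alpha_n\eta_n^2\le\frac{(\Gamma_1+C\delta)^2}{2k(1-\delta)^4}.
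$$

Letting $\delta$ tend to zero sufficiently slowly along the sequence proves the proposition. ∎
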